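\documentclass[12pt,letterpaper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb, amsmath, amsthm, dsfont, hyperref}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\cC{\mathcal{C}}
\def\cI{\mathcal{I}}
\def\cO{\mathcal{O}}
\def\cF{\mathcal{F}}
\def\avg{\bar{\varphi}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{thm}{Theorem}
\newtheorem{example}[thm]{Example}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\title{Limits of Distance Rationalizability for\\ Generalizations of Approval Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
In $k,p$-approval voting, a voter who approves of $r$ candidates gives each of them $r^{-1/p}$ points, and the $k$ candidates with the most points are elected. When $p=\infty$, the winners are those of the nearest unanimous elections, under a single metric on ballots that works for every $k$. Nathan showed that no metric does this when $k>1$ and $p<\infty$. In this paper, we ask what fraction of the optimal score a nearest unanimous election can guarantee. Suppose that one metric must serve every committee size and must induce neutral rules. For $1<p<\infty$, we show that the fraction $1-1/p$ can always be guaranteed, and that no larger constant can be guaranteed as the number of candidates grows. For satisfaction approval voting ($p=1$), with committee sizes up to $k$ and at least $k^4$ candidates, the best fraction is $(1+o(1))\ln\ln k/\ln k$. If the metric only has to serve the single size $k$, the best fraction for $p=1$ among neutral rules rises to exactly $k/(2k-1)$. Finally, for $k\geq 2$ and at least $2k$ candidates, no metric at all guarantees more than $1-1/(20p)$.

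\section{Introduction}
An approval ballot is a set of candidates, and there is more than one way to count it. Approval voting gives a point to each candidate on the ballot. Satisfaction approval voting (\cite{BK}) has those candidates share one point. These are the cases $p=\infty$ and $p=1$ of the $k,p$-approval voting of \cite{Nathan}, where ballots are normalized in the $\mathcal{L}^p$-norm and a committee of size $k$ is elected. The case $p=2$ is a form of quadratic voting.

One way to justify a voting rule is to show that it moves the voters to agreement as cheaply as possible. We fix a metric on ballots, find the unanimous elections at the least total distance from the actual one, and return their winners. This idea goes back to \cite{Nitzan} and is developed in \cite{EFS09}, \cite{EFS15}, and \cite{HW}. In \cite{Nathan}, it is shown that approval voting has such a justification for all $k$ at once, but that $k,p$-approval voting has none when $k>1$ and $p<\infty$.

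This leaves open how far the positive result extends if we accept committees that are only approximately optimal. We measure this by the worst-case ratio between the score of an elected committee and the best possible score. The measure is adapted from \cite{LS}, where it is used to compare other rules with approval voting. We know of no earlier bounds on it for distance rationalizable rules. (In work on metric distortion, such as \cite{PS}, a hidden metric on voters and candidates defines the objective. Here the objective is fixed, and we choose a metric on ballots to define the rule.) With $n$ candidates, our results are as follows.

\begin{center}
\begin{tabular}{c|c|c|c}
Sizes the metric must serve & Rules & Norm & Best guarantee\\
\hline\hline
all & neutral & $1<p<\infty$ & tends to $1-1/p$ as $n\to\infty$\\
$1,\dots,k$, with $n\geq k^4$ & neutral & $p=1$ & $(1+o(1))\ln\ln k/\ln k$\\
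only $k$, with $n>k$ & neutral & $p=1$ & $k/(2k-1)$\\
only $k\geq 2$, with $n\geq 2k$ & arbitrary & $1\leq p<\infty$ & between $1-\frac{1}{p+1}$ and $1-\frac{1}{20p}$
\end{tabular}
\end{center}

The first two rows come from our main theorem. They describe the setting in which the distance between two ballots does not depend on how many seats are being filled, as is the case for approval voting. The limit there comes from a conflict between committee sizes. To guarantee a fraction $\rho$ at every size, the cost of adding $t$ candidates to a ballot must grow at least like $t^{\rho}$. However, by the triangle inequality, the influence of a voter who approves of one candidate is at most a constant times the cost of adding one candidate. Such voters are drowned out in large committees unless $\rho\leq 1-1/p$.

Section 2 contains the definitions. In section 3, we treat metrics that serve many committee sizes. In section 4, we treat metrics chosen for one size. Section 5 concludes with the questions that remain.

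\section{Definitions and Notation}
We use the following notation throughout.
\begin{itemize}
\item $\cC$ is a set of $n$ candidates, $\cI$ is the set of non-empty subsets of $\cC$ (the \textbf{ballots}), and $\cO_k$ is the set of subsets of size $k$ (the \textbf{committees}). The ballots of size $r$ form \textbf{layer} $r$.
\item An \textbf{election} is a sequence $E=\langle v_1,\dots,v_m\rangle$ of ballots. Any $m\geq1$ is allowed, and our metrics do not depend on $m$.
\item For $p\in[1,\infty]$, we write $w_r=r^{-1/p}$ and $\alpha=1-1/p$, where $1/\infty=0$. So, $rw_r=r^{\alpha}$.
\item The \textbf{score} of a committee is $s_p(K,E)=\sum_{i=1}^m w_{|v_i|}\,|v_i\cap K|$. The rule that returns the committees in $\cO_k$ of maximum score is \textbf{$k,p$-approval voting}.
\end{itemize}

\begin{definition}
Let $d$ be a metric on $\cI$. The \textbf{cost} of a set $T\subseteq\cC$ to a ballot $v$ is
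$$\varphi(v,T)=\min\{d(v,u): u\in\cI,\ T\subseteq u\}.$$
The \textbf{rule induced by $d$ at size $k$} is
$$\cF^d_k(E)=\argmin_{K\in\cO_k}\left\{\sum_{i=1}^m\varphi(v_i,K)\right\}.$$
\end{definition}

The sum is the least total distance from $E$ to an election where every ballot contains $K$. So, the induced rules are exactly the \textbf{vote distance rationalizable} rules of \cite{Nathan}. Note that $\varphi(v,T)=0$ if and only if $T\subseteq v$, and that enlarging $T$ cannot lower $\varphi(v,T)$.

\begin{definition}
A metric $d$ is \textbf{neutral at size $k$} if $\cF^d_k(\sigma E)=\sigma\cF^d_k(E)$ for every election $E$ and every permutation $\sigma$ of $\cC$.
\end{definition}

This is a condition on the rule only. If $d$ is \textbf{invariant}, i.e., $d(\sigma v,\sigma u)=d(v,u)$ for all $\sigma$, $v$, and $u$, then $d$ is neutral at every size. The metrics we construct are invariant, but none of our negative results assumes this.

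\begin{definition}
The \textbf{guarantee} of $d$ at size $k$ is
$$g_p(d,k)=\inf_{E}\ \min_{K\in\cF^d_k(E)}\ \frac{s_p(K,E)}{\max_{K'\in\cO_k}s_p(K',E)}.$$
\end{definition}

\begin{remark}
Breaking ties favorably would not change the guarantee. If $K$ wins in $E$, then $K$ is the only winner in the election made of $N$ copies of $E$ and one vote for $K$. As $N$ grows, the ratio for $K$ in this election tends to its ratio in $E$.
\end{remark}

\section{One Metric for Many Committee Sizes}

\subsection{Prior Results}
The exact question is settled by the following theorem. The case $k=1$ of its first part is from \cite{EFS09}.

\begin{thm}\label{thm:prior}
(\cite{Nathan}, section 5) Let $1\leq k<n$.
\begin{enumerate}
\item The metric $|v\triangle u|$ induces $k,\infty$-approval voting.
\item Join each ballot $v$ to each $v\cup\{c\}$ with $c\notin v$ by an edge of length $w_{|v|}$. At size $1$, the shortest path metric induces $1,p$-approval voting.
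\item If $k>1$ and $p<\infty$, no metric induces $k,p$-approval voting.
\end{enumerate}
\end{thm}

\begin{example}
For $p<\infty$, neither metric above has a guarantee bounded away from zero. Let $K,B\in\cO_k$ be disjoint, and cast one vote for $\{b\}$ for each $b\in B$, so that $B$ has score $k$.

For the first metric, add one vote for $\cC\setminus B$. Every candidate is approved once, so $K$ is a winner and the guarantee is at most $(n-k)^{-1/p}$.

For the second metric, add two votes for $K$ instead. Replacing $t$ members of $K$ costs these two voters at least $2tw_{2k}\geq tw_k$ in total, and saves the other voters at most $tw_k$. So, $K$ is a winner and the guarantee is at most $2k^{-1/p}$.
\end{example}

\subsection{The Best Guarantee}
For $k\geq2$, let $\beta_k$ be the unique positive solution of
$$\beta k^{\beta}=k^{\alpha}.$$
The left side increases with $\beta$, is at most $k^\alpha$ at $\beta=\alpha$, and is at least $k^\alpha$ at $\beta=1$. So, $\alpha\leq\beta_k\leq1$ and $\beta_k=k^{\alpha-\beta_k}\geq1/k$.

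\begin{thm}\label{thm:main}
Let $p\in[1,\infty]$ and $2\leq k\leq n$.
\begin{enumerate}
\item There is an invariant metric $d$ with $g_p(d,j)\geq\beta_k$ for all $j\leq k$.
\item If $n\geq k^4$ and $d$ is any metric that is neutral at the sizes $1,\dots,k$, then
$$\min_{1\leq j\leq k}g_p(d,j)\leq\beta_k+\frac{\ln5}{\ln k}.$$
\end{enumerate}
\end{thm}

\begin{corollary}\label{cor:main}
Let $G_p(n,k)$ be the supremum of $\min_{j\leq k}g_p(d,j)$ over the metrics that are neutral at the sizes $1,\dots,k$.
\begin{enumerate}
\item For $1<p<\infty$, we have $G_p(n,n)\geq1-1/p$ for all $n\geq 2$, and $\lim_{n\to\infty}G_p(n,n)=1-1/p$.
\item As $k\to\infty$, we have $G_1(n,k)=(1+o(1))\ln\ln k/\ln k$, uniformly in $n\geq k^4$. Also, $G_1(n,n)=\Theta(\ln\ln n/\ln n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $p>1$, then $0\leq\beta_k-\alpha=\ln(1/\beta_k)/\ln k\leq\ln(1/\alpha)/\ln k$, so $\beta_k\to\alpha$. If $p=1$, then $y=\beta_k\ln k$ satisfies $ye^y=\ln k$, so $y=(1+o(1))\ln\ln k$. Now apply theorem \ref{thm:main}. For the claims about $G_p(n,n)$, use its first part with $k=n$ and its second part with $k=\lfloor n^{1/4}\rfloor$.
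\end{proof}

We prove the first part of theorem \ref{thm:main} in the next sub-section, and the second part in the two after it.

\subsection{Layered Metrics}
Our metrics place the layers far apart. A ballot that is large enough to contain the committee then stays in its own layer, and a smaller ballot moves to the committee itself.

\begin{lemma}\label{lem:layers}
For $1\leq r\leq n$, let $\lambda_r\in[0,1]$, and let $f_r:\Z_{\geq0}\to\R_{\geq0}$ be non-decreasing, subadditive, and zero exactly at $0$, with $f_r(r)\leq n$. Assume that
\begin{equation}\label{eq:conditions}
\lambda_rw_qt\leq f_q(t)\ \text{ for }1\leq t\leq q<r,\qquad\quad\lambda_rt^{\alpha}\leq f_r(t)\ \text{ for }1\leq t\leq r.
\end{equation}
For ballots with $|v|=q\leq r=|u|$, let
$$d(v,u)=d(u,v)=\begin{cases}f_r(|v\setminus u|)&q=r\\ n^2+nr+\lambda_rw_q|v\setminus u|&q<r.\end{cases}$$
Then $d$ is an invariant metric, and $\cF^d_j(E)$ is the set of $K\in\cO_j$ maximizing $\sum_i\psi(v_i,K)$, where, with $r=|v|$ and $x=|v\cap K|$,
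$$\psi(v,K)=\begin{cases}f_r(j)-f_r(j-x)&r\geq j\\ \lambda_jw_rx&r<j.\end{cases}$$
\end{lemma}

\begin{proof}
Invariance and positivity are clear. Within a layer, $|v\setminus u|=\frac12|v\triangle u|$ is a metric, and hence so is $f_r(|v\setminus u|)$. Let $M=n^2+2n$. Distances within a layer are at most $n$, and distances between layers lie in $[M,2M]$. So, the triangle inequality holds for three ballots in one layer, and for three ballots in three different layers.

When exactly two of the ballots share a layer, it is enough to show that their distances to the third differ by at most their distance to each other. Let $q<r$. If $v\neq v'$ are in layer $q$, with $t=|v\setminus v'|$, and $u$ is in layer $r$, then
$$|d(v,u)-d(v',u)|\leq\lambda_rw_qt\leq f_q(t).$$
If $u\neq u'$ are in layer $r$, with $t=|u\setminus u'|$, and $v$ is in layer $q$, then
$$|d(v,u)-d(v,u')|\leq\lambda_rw_q\min(q,t)\leq\lambda_r\min(q,t)^{\alpha}\leq\lambda_rt^\alpha\leq f_r(t).$$
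So, $d$ is a metric.

Now let $K\in\cO_j$, $r=|v|$, and $x=|v\cap K|$. If $r\geq j$, the nearest ballot $u\supseteq K$ is in layer $r$. Any such $u$ has $|v\setminus u|=|u\setminus v|\geq j-x$. We get equality by exchanging $j-x$ of the $r-x$ members of $v\setminus K$ for $K\setminus v$. So, $\varphi(v,K)=f_r(j-x)$. If $r<j$, then
$$d(v,K)=n^2+nj+\lambda_jw_r(r-x)<n^2+n(j+1),$$
so $K$ is nearer to $v$ than any larger ballot and $\varphi(v,K)=d(v,K)$. In both cases, $\varphi(v,K)+\psi(v,K)$ does not depend on $K$.
\end{proof}

\begin{proof}
(Theorem \ref{thm:main}, part 1) Write $\beta=\beta_k$, and apply lemma \ref{lem:layers} with
$$f_r(t)=w_rt^{\beta}\qquad\text{and}\qquad\lambda_r=w_r.$$
The function $f_r$ is subadditive with $f_r(r)\leq n$ because $0<\beta\leq1$. The conditions \eqref{eq:conditions} hold because $w_rt\leq t^{\alpha}\leq t^{\beta}$ for $1\leq t\leq r$.

Let $j\leq k$. By the concavity of $t^\beta$, for $0\leq x\leq j$,
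$$\beta j^{\beta-1}x\leq j^{\beta}-(j-x)^{\beta}\leq j^{\beta-1}x.$$
Also, $\lambda_j=j^{\alpha-\beta}j^{\beta-1}$ and $\beta=k^{\alpha-\beta}\leq j^{\alpha-\beta}\leq1$. So, for ballots of every size $r$, $\psi(v,K)$ lies between $\beta j^{\beta-1}w_rx$ and $j^{\beta-1}w_rx$. For a winner $K$ and any $K'\in\cO_j$, we get
$$s_p(K,E)\geq j^{1-\beta}\sum_i\psi(v_i,K)\geq j^{1-\beta}\sum_i\psi(v_i,K')\geq\beta\,s_p(K',E).\qedhere$$
\end{proof}

Arranging ballots in layers follows \cite{Nathan}, although the voters there move by adding candidates rather than by exchanging them. Raising a metric to a power $\beta\leq1$ is the standard snowflake construction of metric geometry.

\subsection{Votes for a Single Candidate}
We now let $d$ be an arbitrary metric. A neutral rule need not come from an invariant metric, so we use the usual device of averaging over all permutations of $\cC$:
$$\avg(v,T)=\frac1{n!}\sum_{\sigma}\varphi(\sigma v,\sigma T).$$

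\begin{lemma}\label{lem:average}
If $d$ is neutral at size $j$, then $\cF^d_j(E)$ is the set of $K\in\cO_j$ minimizing $\sum_i\avg(v_i,K)$.
\end{lemma}

\begin{proof}
For each $\sigma$, a committee $K$ minimizes $\sum_i\varphi(\sigma v_i,\sigma K)$ exactly when $\sigma K\in\cF^d_j(\sigma E)$, i.e., when $K\in\cF^d_j(E)$. These $n!$ functions of $K$ have the same set of minimizers, and so their average has that set of minimizers too.
\end{proof}

The next lemma shows that the influence of a vote for one candidate is a single number $\theta$, and that this number forces the ballots of size $k$ apart.

\begin{lemma}\label{lem:single}
Let $k<n$, and let $d$ be neutral at size $k$ with $g_p(d,k)>0$. There are numbers $\theta>0$ and $\mu_a$, for $a\in\cC$, such that:
\begin{enumerate}
\item $\varphi(\{a\},K)=\mu_a+\theta\cdot\mathds{1}_{a\notin K}$ for all $a\in\cC$ and $K\in\cO_k$; and
\item $d(v,u)\geq\theta$ for all ballots $v\neq u$ with $|v|=k\leq|u|$.
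\end{enumerate}
\end{lemma}

\begin{proof}
In the election whose only vote is $\{a\}$, every winner has a positive score and so contains $a$. By neutrality, all committees containing $a$ win. So, we can write $\varphi(\{a\},K)=\mu_a+\theta(a,K)$, where $\theta(a,K)$ is zero if $a\in K$ and positive otherwise.

It follows that $\avg(\{a\},K)$ takes one value when $a\in K$ and one larger value when $a\notin K$. Take a set $S$ of at least $k$ candidates and cast one vote for $\{a\}$ for each $a\in S$. By lemma \ref{lem:average}, every committee inside $S$ wins. So, $\sum_{a\in S}\theta(a,K)$ is the same for all committees $K\subseteq S$.

When $|S|=k+1$, this says that $\theta(a,S\setminus\{a\})$ has the same value $\tau(S)$ for all $a\in S$. When $|S|=k+2$, it says that $\tau(S\setminus\{a\})+\tau(S\setminus\{b\})$ is the same for all pairs $a\neq b$ in $S$. Comparing the pairs $a,c$ and $b,c$ gives $\tau(S\setminus\{a\})=\tau(S\setminus\{b\})$. Any two sets of size $k+1$ are joined by a chain of single exchanges, so $\tau$ is a constant $\theta>0$. This proves the first claim.

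For the second claim, $u$ contains a committee $K\neq v$. Pick $a\in v\setminus K$, so that $d(\{a\},u)\geq\mu_a+\theta$. Since $v$ is a committee containing $a$, there is a ballot $z\supseteq v$ with $d(\{a\},z)=\mu_a$. If $z\neq v$, then $z$ contains a committee that omits $a$. This committee would cost $\{a\}$ at most $\mu_a$, which is impossible. So, $d(\{a\},v)=\mu_a$, and the triangle inequality gives $d(v,u)\geq\theta$.
\end{proof}

For the rest of this section, let $k\geq2$ and $n\geq k^4$. For $0\leq t\leq k$, define
$$h(t)=\avg(v,T)\qquad\text{where }|v|=k,\ |T|=t,\text{ and }v\cap T=\emptyset.$$
This does not depend on the choice of $v$ and $T$. The function $h$ is non-decreasing, with $h(0)=0<h(1)$. Since costs are monotone in $T$,
\begin{equation}\label{eq:monotone}
\avg(v,T)\geq h(|T\setminus v|)\qquad\text{whenever }|v|=k\text{ and }|T|\leq k.
\end{equation}

\begin{corollary}\label{cor:packing}
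Under the assumptions of lemma \ref{lem:single}, $\theta\leq\frac52h(1)$.
\end{corollary}

\begin{proof}
Call a ballot $v$ of size $k$ \emph{crowded} if $d(v,u)<\theta/2$ for some ballot $u\neq v$. By lemma \ref{lem:single}, such a $u$ has fewer than $k$ candidates. Two crowded ballots cannot share the same $u$, since they would then be less than $\theta$ apart. As $n\geq8k$, we have $\binom n{i-1}\leq\frac16\binom ni$ for $1\leq i\leq k$. So, the number of crowded ballots is at most
$$\sum_{i=1}^{k-1}\binom ni\leq\binom nk\left(\frac16+\frac1{6^2}+\cdots\right)=\frac15\binom nk.$$
If $v$ is not crowded, then $\varphi(v,\{c\})\geq\theta/2$ for every $c\notin v$. Since $h(1)$ is the mean of $\varphi(v,\{c\})$ over all $v$ of size $k$ and all $c\notin v$, we get $h(1)\geq\frac45\cdot\frac\theta2$.
\end{proof}

\subsection{The Growth of Costs}
We next show that a good guarantee at the smaller committee sizes forces $h$ to grow. At size $j$, we test the rule on an election where many voters each approve of just one member of a good committee. These voters have too little influence unless $h(j)-h(j-1)$ is large.

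\begin{lemma}\label{lem:step}
Let $2\leq j\leq k$, and let $d$ be neutral at size $j$ with $g_p(d,j)\geq\rho>1/k$. If $h(t)/t\geq h(j)/j$ for all $1\leq t\leq j$, then
$$h(j)-h(j-1)\geq\frac{\rho}{j}\,h(j).$$
\end{lemma}

\begin{proof}
Let $\Delta=h(j)-h(j-1)$ and $N=k^2$. Choose the following pairwise disjoint sets: a ballot $u$ of size $k$, a committee $B=\{b_1,\dots,b_j\}$, and sets $P_{i,\ell}$ of size $k-1$ for $1\leq i\leq j$ and $1\leq\ell\leq N$. This uses at most $2k+k^3(k-1)\leq k^4$ candidates. Let $E$ consist of:
\begin{itemize}
\item $m_1$ votes for $u$; and
\item $m_2$ votes for $v_{i,\ell}=\{b_i\}\cup P_{i,\ell}$, for each $i$ and $\ell$.
\end{itemize}
All of these ballots have size $k$. By lemma \ref{lem:average}, we may find the winners using $\avg$.

Fix $K\subseteq u$ of size $j$. It costs $0$ to $u$ and $h(j)$ to each $v_{i,\ell}$. Consider changing $K$ to any $K'\in\cO_j$. Let $t=|K'\setminus u|$, let $t_1=|K'\cap B|$, and let $t_2$ be the number of sets $P_{i,\ell}$ that meet $K'$. Then $t_1+t_2\leq t$. By \eqref{eq:monotone}, the cost to $u$ rises by at least $h(t)\geq t\,h(j)/j$. For the cost to $v_{i,\ell}$, there are three cases:
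\begin{itemize}
\item if $K'$ meets $P_{i,\ell}$, it falls by at most $h(j)$;
\item if $K'\cap v_{i,\ell}=\{b_i\}$, it falls by at most $\Delta$, by \eqref{eq:monotone}; and
\item if $K'\cap v_{i,\ell}=\emptyset$, it does not change.
\end{itemize}
So, these voters together save at most $m_2(t_1N\Delta+t_2h(j))\leq m_2tD$, where $D=\max(N\Delta,h(j))$. It follows that $K$ is a winner whenever $m_1/m_2\geq jD/h(j)$.

The scores are $s_p(K,E)=m_1jw_k$ and $s_p(B,E)=m_2Njw_k$, so $\rho\leq m_1/(Nm_2)$ for all such $m_1$ and $m_2$. Letting $m_1/m_2$ decrease to $jD/h(j)$ gives
$$\rho\leq\frac{jD}{Nh(j)}=\max\left(\frac{j\Delta}{h(j)},\frac jN\right).$$
Since $j/N\leq1/k<\rho$, we get $\rho\leq j\Delta/h(j)$.
\end{proof}

We do not know that $h$ is concave, so the condition on $h(t)/t$ may fail for some $j$. However, it holds at the first point where $h$ is too small, and this is enough.

\begin{corollary}\label{cor:growth}
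Suppose that, for all $j\leq k$, $d$ is neutral at size $j$ and $g_p(d,j)\geq\rho>1/k$. Let
$$H(t)=\left(\frac{t+1}2\right)^{\rho}h(1).$$
Then $h(t)\geq H(t)\geq t\,H(k)/k$ for $1\leq t\leq k$.
\end{corollary}

\begin{proof}
Since $\rho\leq1$, the ratio $H(t)/t$ is decreasing, which gives the second inequality. Suppose the first fails, and let $j$ be least with $h(j)<H(j)$. Then $j\geq2$, and for $1\leq t<j$,
$$\frac{h(t)}t\geq\frac{H(t)}t\geq\frac{H(j)}j>\frac{h(j)}j.$$
So, lemma \ref{lem:step} applies. Together with Bernoulli's inequality, it gives
$$\left(1-\frac\rho j\right)h(j)\geq h(j-1)\geq H(j-1)=\left(1+\frac1j\right)^{-\rho}H(j)\geq\left(1-\frac\rho j\right)H(j).$$
As $\rho<j$, this contradicts $h(j)<H(j)$.
\end{proof}

One more election sets corollary \ref{cor:packing} against corollary \ref{cor:growth}.

\begin{proof}
(Theorem \ref{thm:main}, part 2) Let $\rho=\min_{j\leq k}g_p(d,j)$. We may assume that $\rho>\beta_k\geq1/k$. Choose disjoint $K,B\in\cO_k$, and let $E$ consist of:
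\begin{itemize}
\item $m_1$ votes for $K$; and
\item $m_2$ votes for $\{b\}$, for each $b\in B$.
\end{itemize}
We again use $\avg$. Consider changing $K$ to $K'\in\cO_k$, and let $t=|K'\setminus K|$. By \eqref{eq:monotone} and corollary \ref{cor:growth}, the cost to the first group rises by at least $m_1tH(k)/k$. By lemma \ref{lem:single}, $\avg(\{b\},K')$ is a constant plus $\theta\cdot\mathds{1}_{b\notin K'}$, so the second group saves at most $m_2t\theta$. Hence $K$ is a winner whenever $m_1/m_2\geq k\theta/H(k)$.

The scores are $s_p(K,E)=m_1kw_k$ and $s_p(B,E)=m_2k$. Letting $m_1/m_2$ decrease to $k\theta/H(k)$ and using corollary \ref{cor:packing}, we get
$$\rho\leq\frac{k^{\alpha}\theta}{H(k)}\leq\frac52\,k^{\alpha}\left(\frac2{k+1}\right)^{\rho}\leq5k^{\alpha-\rho}.$$
Since $k^{\alpha}=\beta_kk^{\beta_k}$, this gives $k^{\rho-\beta_k}\leq5\beta_k/\rho<5$. Taking logarithms finishes the proof.
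\end{proof}

\section{A Metric for One Committee Size}
We now allow the metric to be chosen for a single committee size. This helps a great deal, especially for satisfaction approval voting, but a loss remains.

\subsection{Neutral Rules}

\begin{thm}\label{thm:fixed}
Let $p\in[1,\infty)$, $1\leq k<n$, and $\delta=\max_{t\in\{1,\dots,k\}}\{(t/k)^{\alpha}-t/k\}$. There is an invariant metric $d$ with
$$g_p(d,k)\geq\frac1{1+\delta}\geq1-\frac1{p+1}.$$
For $p=1$, the first bound equals $k/(2k-1)$, and no metric that is neutral at size $k$ has a larger guarantee at that size.
\end{thm}

\begin{proof}
Let $\gamma=k^{\alpha}\delta=\max_{t\in\{1,\dots,k\}}\{t^{\alpha}-tw_k\}$, which is non-negative. Apply lemma \ref{lem:layers} with
$$f_r(t)=w_rt+\gamma\cdot\mathds{1}_{r=k}\cdot\mathds{1}_{t>0}\qquad\text{and}\qquad\lambda_r=\mathds{1}_{r=k}.$$
The first condition in \eqref{eq:conditions} is immediate, and the second holds by the choice of $\gamma$. If $t$ attains the maximum defining $\gamma$, then $f_k(k)=(k-t)w_k+t^{\alpha}\leq k$. The other assumptions are clear.

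So, $\cF^d_k$ maximizes $s_p(K,E)$ plus a bonus of $\gamma$ for each vote that is exactly $K$. Each such vote contributes $k^{\alpha}$ to $s_p(K,E)$, so the total bonus is at most $\delta\,s_p(K,E)$. A winner $K$ therefore has $(1+\delta)s_p(K,E)\geq s_p(K',E)$ for every $K'\in\cO_k$. Also, $\delta\leq1/p$, since $x^{\alpha}\leq\alpha x+1-\alpha\leq x+1/p$ for $0<x\leq1$.

Now let $p=1$, so that $\delta=1-1/k$. Let $d$ be any metric that is neutral at size $k$ and has a positive guarantee there. Take $K\in\cO_k$ and $b\notin K$, and consider the election $\langle K,\{b\}\rangle$. By lemma \ref{lem:single}, changing $K$ to any other committee costs the first voter at least $\theta$ and saves the second at most $\theta$. So, $K$ is a winner. Its score is $1$, and exchanging one of its members for $b$ gives a score of $2-1/k$.
\end{proof}

\begin{example}
For quadratic voting, $\delta\leq\max_{0\leq x\leq1}\{\sqrt x-x\}=1/4$. So, each committee size has an invariant metric that guarantees $4/5$ of the optimal score. By corollary \ref{cor:main}, the best constant that one invariant metric can guarantee at all sizes, as $n$ grows, is $1/2$.
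\end{example}

\subsection{Arbitrary Rules}
Finally, we drop neutrality. The following is a quantitative form of the third part of theorem \ref{thm:prior}, in which the loss does not vanish as $k$ grows. By theorem \ref{thm:fixed}, its order in $p$ is optimal.

\begin{thm}\label{thm:arbitrary}
Let $p\in[1,\infty)$, $k\geq2$, and $n\geq2k$. Every metric $d$ has $g_p(d,k)\leq1-1/(20p)$.
\end{thm}

We use a version of the lemma in section 5.4 of \cite{Nathan}.

\begin{lemma}\label{lem:replace}
If $K\in\cF^d_k(E)$ and a vote $v$ is replaced by a nearest ballot $u\supseteq K$, then $K$ still wins.
\end{lemma}

\begin{proof}
For any $K'\in\cO_k$, the triangle inequality gives
$$\varphi(u,K')-\varphi(u,K)=\varphi(u,K')\geq\varphi(v,K')-d(v,u)=\varphi(v,K')-\varphi(v,K).\qedhere$$
\end{proof}

\begin{proof}
(Theorem \ref{thm:arbitrary}) Let $\rho=g_p(d,k)$ and $q=\lceil k/2\rceil$, so that $q\leq2k/3$. Choose disjoint ballots $v_1,v_2,v_3$ of size $q$, and let $K$ be a winner of $\langle v_1,v_2,v_3\rangle$. Label the ballots so that $x=|K\cap v_1|$ is the largest of the three intersections. The optimal score is $kw_q$ and the score of $K$ is at most $3xw_q$, so $x\geq\rho k/3$.

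Replace $v_1$ by a nearest ballot $u\supseteq K$ to get $E=\langle u,v_2,v_3\rangle$. By lemma \ref{lem:replace}, $K$ wins in $E$. Each candidate in $K\cap v_1$ now receives $w_{|u|}\leq w_k$ points. The set $v_2\cup v_3$ has at least $k$ candidates, of whom at most $k-x$ are in $K$. So, at least $x$ candidates outside $K$ receive at least $w_q$ points each. Exchanging $x$ of them for $K\cap v_1$ raises the score by at least $x(w_q-w_k)$, and hence
$$s_p(K,E)\geq\rho\left(s_p(K,E)+x(w_q-w_k)\right).$$
Since $s_p(K,E)\leq k(w_q+w_k)$, we get
$$1-\rho\geq\frac{\rho^2}3\cdot\frac{w_q-w_k}{w_q+w_k}=\frac{\rho^2}3\tanh\left(\frac{\ln(k/q)}{2p}\right)\geq\frac{\rho^2}{3p}\tanh\left(\frac{\ln(3/2)}2\right)=\frac{\rho^2}{15p},$$
where we used that $\tanh$ is increasing and concave on $[0,\infty)$. If $\rho\geq9/10$, the right side is at least $1/(20p)$. If $\rho<9/10$, there is nothing to prove.
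\end{proof}

The plan of this proof, which is to move a small ballot to a consensus and so lower the scores of its candidates, is that of \cite{Nathan}. Using ballots of size about $k/2$ is what makes the loss independent of $k$.

\section{Conclusion}
Approval voting is rationalized by one metric at every committee size. We have determined how much of this survives under the other $p$-norms when the rules are neutral and there are many candidates. For $p>1$, it is a fraction $1-1/p$ of the optimal score. For satisfaction approval voting, no constant fraction survives, even though more than half can be guaranteed at any one size.

Some questions remain. We do not know whether the second part of theorem \ref{thm:main} holds without neutrality; for arbitrary rules, we have only theorem \ref{thm:arbitrary}. The two bounds in theorem \ref{thm:main} differ by $\ln5/\ln k$, so the best guarantee for small committees is open. Lastly, for a single committee size, we have shown that the construction in theorem \ref{thm:fixed} is optimal only for $p=1$ and only among neutral rules.

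\begin{thebibliography}{9}
\bibitem{BK} S. J. Brams and D. M. Kilgour. Satisfaction approval voting. In \emph{Voting Power and Procedures}, Springer, 2014.
\bibitem{EFS09} E. Elkind, P. Faliszewski, and A. Slinko. On distance rationalizability of some voting rules. In \emph{Proceedings of TARK}, 2009.
\bibitem{EFS15} E. Elkind, P. Faliszewski, and A. Slinko. Distance rationalization of voting rules. \emph{Social Choice and Welfare} 45, 2015.
\bibitem{HW} B. Hadjibeyli and M. C. Wilson. Distance rationalization of social rules. arXiv:1610.01902, 2016.
\bibitem{LS} M. Lackner and P. Skowron. A quantitative analysis of multi-winner rules. arXiv:1801.01527, 2018.
\bibitem{Nathan} H. S. Nathan. \emph{Justifications for Generalizations of Approval Voting}. M.S. thesis, New York University, arXiv:2307.09467, 2023.
\bibitem{Nitzan} S. Nitzan. Some measures of closeness to unanimity and their implications. \emph{Theory and Decision} 13, 1981.
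\bibitem{PS} G. Pierczy\'nski and P. Skowron. Approval-based elections and distortion of voting rules. In \emph{Proceedings of IJCAI}, pages 543--549, 2019.
\end{thebibliography}

\end{document}
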